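# Mistaking Dissent for Skill: How Pólya-Gamma EM Diverges When Learning Rewards and Worker Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced pairwise comparisons are often aggregated by fitting item rewards together with one competency per worker. Shejole et al. (2026) do this for the Boltzmann-rational model with BoRaEM, an EM algorithm based on Pólya-Gamma augmentation. We ask what this algorithm reports about workers whom the fitted ranking never contradicts. Their competencies diverge, and we determine the rates, with exact constants, under standard nondegeneracy conditions. After $t$ iterations, an uncontradicted worker who agrees with the crowd has competency of order $\log t$. One who holds a pair of items in a tie against the crowd has competency of order $\sqrt{t\log t}$, proportional to the square root of the crowd's evidence *against* that worker. The log-likelihood then converges only at rate $\sqrt{(\log t)/t}$. The inversion can occur at the global supremum of the likelihood, on data drawn from the model, and under a weak Gaussian prior. When the fit contradicts nobody, we prove that the margins converge in direction and identify the problem that the limit solves.

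## 1 Introduction

Learning rewards from pairwise comparisons is a basic step in recommendation, social choice and language model alignment. Crowdworkers differ in quality, so it is natural to learn their reliability along with the rewards. In the Boltzmann-rational model, worker $s$ prefers item $w$ to item $l$ with probability
$$
P[w\succ l\mid s]=\sigma\big(\beta_s(r_w-r_l)\big),
$$
where $\sigma$ is the logistic function, $r$ is the reward vector and $\beta_s$ is the worker's competency. Shejole et al. (2026) fit this model with BoRaEM. Assuming bounded parameters, they argue that its iterates approach a stationary point of the likelihood.

The updates do not enforce such bounds. If the current rewards agree with all of a worker's answers, or with none, then increasing $|\beta_s|$ always raises the likelihood. This is not rare. A worker with $m\ge1$ answers agrees with the true order on all or none of them with probability at least $2^{1-m}$. With 25,000 comparisons spread uniformly over 8,000 workers, as in one of their experiments, this bound already covers about a third of the workers.

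The likelihood sends all such competencies to infinity. Their relative sizes, which a platform would use to rank its workers, are therefore decided by the algorithm. We ask: *among the workers it never contradicts, whom does BoRaEM rate highest?*

It rates highest the workers whom everyone else disputes. An uncontradicted worker acts as a hard constraint on the rewards. If the crowd wants to reverse one of that worker's answers, the pair is squeezed into a tie, and the competency grows to keep the answer well fitted. Theorem 1 shows that
$$
\beta_s^{(t)}\sim\sqrt{2\Lambda_s\,t\log t/D_s},
$$
where $\Lambda_s$ is the crowd's pressure against the worker and $D_s$ is the sum of the worker's reward gaps. A worker under no pressure grows only logarithmically. Theorem 2 treats the remaining case, in which there is no noisy crowd to determine the rewards. There, extra wins can lower an item's rank.

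## 2 Related Work

For the Bradley–Terry–Luce model, a maximum likelihood estimate exists when the win graph is strongly connected (Zermelo, 1929; Ford, 1957). Jin et al. (2020) added worker competencies and analyzed alternating gradient descent near the true parameters. Xu et al. (2026) and Yu et al. (2026) give large-sample theory for related models of language model judges. These results concern finite optima.

That joint estimation can send a scale parameter to infinity is well known for discrimination parameters in item response theory (Wright, 1977). Biernacki and Chrétien (2003) study the attraction of EM to degenerate Gaussian mixtures. Our contribution is the exact rate for each worker, and the ordering of workers that it produces.

Pólya-Gamma EM (Polson et al., 2013; Scott and Sun, 2013) maximizes the quadratic bound of Jaakkola and Jordan (2000). Durante and Rigon (2019) study its local rate at a finite maximizer, and Anceschi et al. (2024) give sharper bounds. The classical EM convergence theorem (Wu, 1983) assumes compact level sets, which is what fails here.

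The closest work concerns implicit bias. On separable data, gradient descent diverges at rate $\log t$ in the Euclidean maximum-margin direction (Soudry et al., 2018). Ji and Telgarsky (2019) extend this to linear models with partly separable data. Lyu and Li (2020) treat homogeneous models through a monotone normalized margin, and Ji and Telgarsky (2020) obtain directional convergence of gradient flow from o-minimality. Pesme et al. (2024) treat mirror flow for linear models, where entropic potentials lead to $\ell_1$ objectives. Theorem 2 adapts ideas from the last three papers to a discrete EM algorithm and a bilinear model. Theorem 1 concerns a nonlinear model on noisy data, which none of these results covers.

**Organization.** Section 3 formulates the problem and Section 4 recalls the algorithm. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

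## 3 Problem Formulation

There are $K$ items, $M$ workers and an arbitrary dataset $\{(w_i,l_i,s_i)\}_{i=1}^N$, in which worker $s_i$ prefers $w_i$ to $l_i$. Let $I_s\neq\emptyset$ be the comparisons of worker $s$, and let $I_B=\bigcup_{s\in B}I_s$. For $\theta=(\beta,r)$, define the gaps, margins and loss by
$$
d_i(r)=r_{w_i}-r_{l_i},\qquad \eta_i=\beta_{s_i}d_i(r),\qquad L=\sum_s L_s,\qquad L_s=\sum_{i\in I_s}\ell(\eta_i),
$$
where $\ell(x)=\log(1+e^{-x})$. The margins are unchanged by shifting $r$ and by $(\beta,r)\mapsto(\beta/c,cr)$. As in Shejole et al., parameters are reported *normalized*, with $\sum_jr_j=0$ and $\sum_jr_j^2=K$.

A worker is *uncontradicted* if all of that worker's margins are positive. Reversing a worker's answers and negating $\beta_s$ changes no margin. We may therefore take uncontradicted workers to have $\beta_s>0$, and perfect adversaries are covered too.

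Split the workers into two nonempty sets: the crowd $A$ and the uncontradicted workers $B$. Put $z=(\beta_A,r)$ and $F(z)=\sum_{s\in A}L_s$. The loss of $B$ can be made arbitrarily small when its gaps are positive, which leaves the problem
$$
\min_z F(z)\quad\text{subject to}\quad d_i(r)\ge0\quad(i\in I_B). \tag{1}
$$

**Definition (regular point).** Let $\bar z=(\bar\beta_A,\bar r)$ be normalized and feasible for (1), with tied comparisons $J=\{i\in I_B:d_i(\bar r)=0\}$. We call $\bar z$ *regular* if the following hold.

1. The linear forms $d_i$, $i\in J$, are independent, and $\nabla F(\bar z)=\sum_{i\in J}\lambda_i\nabla d_i$ with all $\lambda_i>0$.
2. The Hessian $\nabla^2F(\bar z)$ is positive definite on $Z_0=\{(b,\rho):\rho\perp\mathbf 1,\ \rho\perp\bar r,\ d_i(\rho)=0\text{ for }i\in J\}$.
3. Every worker in $B$ has a comparison outside $J$.

The first two are the usual conditions for a nondegenerate local minimum of (1). For $s\in B$, set
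$$
\Lambda_s=\sum_{i\in I_s\cap J}\lambda_i,\qquad D_s=\sum_{i\in I_s}d_i(\bar r)>0,\qquad \underline d_s=\min_{i\in I_s}d_i(\bar r).
$$
The multiplier $\lambda_i$ is the rate at which the crowd's log-likelihood would rise if pair $i$ could open against the worker's answer. We call $\Lambda_s$ the *pressure* on worker $s$.

## 4 BoRaEM Algorithm

We study Algorithm 1 of Shejole et al. (2026), which has no penalty terms. Plain symbols refer to iteration $t$, and a superscript $+$ refers to iteration $t+1$.

### 4.1 E-step

Let $\kappa(x)=\tanh(x/2)/(2x)$, with $\kappa(0)=1/4$. The E-step computes $\kappa_i=\kappa(\eta_i)$ and forms
$$
Q(\theta')=\tfrac12\sum_i\big[\eta_i(\theta')-\kappa_i\,\eta_i(\theta')^2\big].
$$

### 4.2 M-step

Starting from $\theta$, the M-step maximizes $Q$ over $\beta$, then over $r$, and repeats until convergence. We let $\theta^+$ be any limit point of the normalized iterates after complete sweeps. A run is *well defined* if such a point exists at every iteration.

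Put $q_i=\sigma(-\eta_i)$, so that $\kappa_i\eta_i=\frac12-q_i$. Let $\langle u,v\rangle_\kappa=\sum_i\kappa_iu_iv_i$, and write
$$
\Delta=\eta^+-\eta,\qquad \varepsilon=\|\Delta\|_\kappa,\qquad g_i=q_i-\kappa_i\Delta_i,
$$
$$
\delta=Q(\theta^+)-Q(\theta)=\langle q,\Delta\rangle-\tfrac12\varepsilon^2 .
$$
For each worker, let
$$
S_s=\sum_{i\in I_s}\eta_i,\qquad \nu_s=\sum_{i\in I_s}\eta_iq_i,\qquad G_s=S_s+4L_s .
$$
Finally, let $\mathcal T(\theta)$ be the range of the Jacobian of $\theta\mapsto\eta$. It contains the restriction of $\eta(\theta)$ to each $I_s$.

**Lemma 1.** *Every iteration has the following properties.*

*(i) $L-L^+\ge\delta$, and $\delta$ is at least the gain in $Q$ from multiplying $\beta$ by any scalar. The inner iterates lie on a continuous path from $\theta$ along which the loss is at most $L$.*

*(ii) $g$ is orthogonal to $\mathcal T(\theta^+)$.*

*(iii) $2\nu_s-2\varepsilon^2\le G_s^+-G_s\le2\nu_s$ for every $s$, and $\sum_s(S_s^+-S_s)=2\sum_s\nu_s+4\delta$.*

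Since $x\sigma(-x)$ is bounded above, part (iii) gives $S_s^{(t)}\le Ct$ for $t\geq1$.

## 5 Convergence Analysis

We write $a_t\sim b_t$ if $a_t/b_t\to1$, and $a_t\asymp b_t$ if the ratio stays between positive constants.

**Theorem 1.** *Let $\bar z$ be a regular point. There is a nonempty open set $U$ such that BoRaEM started in $U$ is well defined, $z^{(t)}\to\bar z$, and for every $s\in B$,*
$$
\beta_s^{(t)}\sim
\begin{cases}
\dfrac{\log t}{\underline d_s}, & \Lambda_s=0,\\[10pt]
\sqrt{\dfrac{2\Lambda_s}{D_s}\,t\log t}, & \Lambda_s>0.
\end{cases}
$$
*The loss satisfies*
$$
L^{(t)}-F(\bar z)\sim
\begin{cases}
\dfrac1{2t\log t}\displaystyle\sum_{s\in B}\frac{D_s}{\underline d_s}, & J=\emptyset,\\[12pt]
\sqrt{\dfrac{\log t}{8t}}\displaystyle\sum_{s\in B}\sqrt{\Lambda_sD_s}, & J\ne\emptyset.
\end{cases}
$$
*Every run with $z^{(t)}\to\bar z$ and $L^{(t)}\to F(\bar z)$ enters $U$.*

The square root arises as follows. On a tied pair, the worker's pull $\beta_sq_i$ must balance the crowd's pull $\lambda_i$, so $\eta_i\approx\log\beta_s$. Lemma 1(iii) then says that $D_s\beta_s$ grows by about $2\Lambda_s(\log\beta_s)/\beta_s$ per iteration. Appendix B makes this rigorous.

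Suppose $J\neq\emptyset$ and the competencies are rescaled to lie in $[-1,1]$. Then every worker who is not under pressure tends to $0$, the value that denotes a spammer. This includes the whole crowd. Among workers under pressure, the order is that of $\Lambda_s/D_s$.

A weak prior does not remove the inversion.

**Proposition 1.** *Let $\bar z$ be regular. For all large $\tau$, the objective $L+\|\beta\|^2/(2\tau^2)$ has a local minimizer over normalized parameters such that, as $\tau\to\infty$, we have $z\to\bar z$ and, for $s\in B$,*
$$
\beta_s\sim\frac{2\log\tau}{\underline d_s}\quad\text{if }\Lambda_s=0,\qquad
\beta_s\sim\Big(\tfrac23\Lambda_s\tau^2\log\tau\Big)^{1/3}\quad\text{if }\Lambda_s>0 .
$$

It remains to treat the case with no crowd, where the likelihood does not determine the rewards. Call the design *linked* if the comparison graph is connected and any two workers are joined by a chain of workers in which neighbors share a compared pair.

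**Theorem 2.** *Suppose a well-defined run has $L^{(t_0)}<\log2$ for some $t_0$. Then $L^{(t)}\asymp1/(t\log t)$, and $\eta^{(t)}/\log t$ converges to a vector $\bar\eta$ with $\min_{i\in I_s}\bar\eta_i=1$ for every $s$.*

*If the design is linked, the run is automatically well defined after $t_0$. Moreover, $(\beta^{(t)}/\log t,\ r^{(t)})$ converges to a Karush–Kuhn–Tucker point $(\bar\beta,\bar r)$ of*
$$
\min_{\beta,r}\ \sum_i\beta_{s_i}d_i(r)\quad\text{subject to}\quad\beta_{s_i}d_i(r)\ge1\ \text{ for all }i. \tag{2}
$$
*In particular, $\bar r$ solves the linear program obtained by fixing $\beta=\bar\beta$.*

The objective in (2) is the inner product of $r$ with the competency-weighted counts of wins minus losses. Among feasible rewards, BoRaEM thus selects those *least* aligned with the win counts.

## 6 Worked Examples

### 6.1 A dissenter outranks a conformist

Take three items and three workers.

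- Worker 1, the crowd, votes $2n$ to $n$ for $1\succ2$ and $3n$ to $n$ for $2\succ3$.
- Worker 2 answers $2\succ1$ and $2\succ3$, agreeing with the crowd half the time.
- Worker 3 answers $1\succ3$ and $2\succ3$, always agreeing with the crowd.

With $x=\beta_1(r_1-r_2)$ and $y=\beta_1(r_2-r_3)$,
$$
F=2n\ell(x)+n\ell(-x)+3n\ell(y)+n\ell(-y).
$$
The point $(x,y)=(0,\log3)$, with $\bar\beta_1>0$, is regular. Indeed, $\Lambda_2=n\bar\beta_1/2$, and $Z_0$ is the $\beta_1$-axis, on which $F$ has positive second derivative. Since $D_2=\underline d_3=(\log3)/\bar\beta_1$, Theorem 1 gives
$$
\frac{\beta_2^{(t)}}{\beta_1^{(t)}}\sim\sqrt{\frac{n\,t\log t}{\log3}},\qquad
\frac{\beta_3^{(t)}}{\beta_1^{(t)}}\sim\frac{\log t}{\log3}.
$$
The larger the majority against worker 2, the higher worker 2 is rated.

For $n\le4$ this is the global optimum. If worker 2 is contradicted, then $L\ge\min F+\log2$. Otherwise $xy\le0$, and on this set $F$ is minimized only at $(0,\log3)$, with value
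$$
\min F+n\log(32/27)<\min F+\log2 .
$$
Since $F$ is coercive in $(x,y)$, every run that approaches the supremum of the likelihood has the asymptotics above. One answer overrules an 8–4 vote, and its author is rated the best worker.

### 6.2 Data drawn from the model

Let the true rewards satisfy $r_1=r_2>r_3$. A worker of competency 1 compares each of $\{1,2\}$ and $\{2,3\}$ $n$ times, and a pure spammer compares each pair once. Reverse the spammer if necessary, so that the second answer is $2\succ3$.

As $n\to\infty$, the spammer's first answer opposes the majority with probability tending to $1/2$. The crowd's log-likelihood cost of tying items 1 and 2 converges in law to $\chi_1^2/2$, independently of that event. Tying items 2 and 3 costs order $n$. By the argument of Section 6.1, with limiting probability at least
$$
\tfrac12P(\chi_1^2<2\log2)\approx0.38,
$$
every run that approaches the supremum gives the spammer $|\beta_s^{(t)}|\asymp\sqrt{t\log t}$.

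### 6.3 More wins, lower rank

A single worker reports the three comparisons $c_1\succ c_2\succ c_3\succ c_4$. Item $a$ loses once to $c_1$ and beats $c_4$ twice. Item $b$ loses twice to $c_1$ and beats $c_4$ once.

With $\beta$ absorbed into $r$, problem (2) is the graph layering program of Gansner et al. (1993). Its objective is
$$
3(r_{c_1}-r_{c_4})+(r_a-r_{c_4})+(r_{c_1}-r_b).
$$
Up to a shift, the unique solution puts the chain at $3,2,1,0$, with $r_a=1$ and $r_b=2$. Item $a$ has the better record against the same opponents. Yet by Theorem 2, once the loss falls below $\log 2$, the fitted probability that $b$ beats $a$ tends to one.

## 7 Conclusion

We determined how BoRaEM rates workers whom its fit never contradicts. The competency of such a worker does not measure reliability. It grows fastest when the rest of the crowd disputes the worker's answers.

Theorem 1 is local: it covers every run that converges to a regular point, but does not say which point a given start selects. We have not treated workers all of whose comparisons become tied, or M-steps stopped after a few sweeps. Proposition 1 concerns weak priors, and makes no claim about the default value $\tau=1$ in the implementation of Shejole et al.

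## Appendix A. Proof of Lemma 1

Convexity of $\ell$ and the bound of Jaakkola and Jordan (2000) give, for all real $x,y$,
$$
0\le\ell(x+y)-\ell(x)+\sigma(-x)y\le\tfrac12\kappa(x)y^2. \tag{3}
$$
In particular, $\ell''\le\kappa$. We will also use $1/(5x)\le\kappa(x)\le1/(2x)$ for $x\ge1$.

**(i)** By (3), $L(\theta')\le L-[Q(\theta')-Q(\theta)]$ for every $\theta'$. The function $Q$ is concave in each block, so it is nondecreasing along the segment of each update. The first update maximizes over all $\beta$. The claims follow.

**(ii)** After each sweep, $\nabla_rQ=0$. The next $\beta$-update gains $\sum_s(\partial_{\beta_s}Q)^2/(2\sum_{i\in I_s}\kappa_id_i^2)$, with $0/0=0$. The denominators are bounded for normalized $r$. The gains tend to zero because $Q$ is bounded above. Hence $\nabla Q(\theta^+)=0$, and $g$ is the gradient of $Q$ with respect to the margins at $\eta^+$.

**(iii)** By (ii), $\sum_{i\in I_s}g_i(\eta_i+\Delta_i)=0$. Substituting $\kappa_i\eta_i=\frac12-q_i$ gives
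$$
S_s^+-S_s=2\nu_s+4\sum_{i\in I_s}q_i\Delta_i-2\sum_{i\in I_s}\kappa_i\Delta_i^2 .
$$
Summing over $s$ proves the second claim. Adding $4(L_s^+-L_s)$ and using (3) proves the first. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

Let $Z=\{(b,\rho):\rho\perp\mathbf 1,\ \rho\perp\bar r\}$. For Theorem 1, we fix the shift and scale by requiring $h:=z-\bar z\in Z$. This differs from the reported normalization by a factor that tends to 1 as $z\to\bar z$. The forms $d_i$ act on $Z$ through the reward component. For $i\in J$, choose $v^i=(0,\rho^i)\in Z$ with $d_j(\rho^i)=\mathbf 1\{i=j\}$ for all $j\in J$.

Write
$$
E=L-F(\bar z),\qquad L_B=\sum_{s\in B}L_s,\qquad S=\sum_{s\in B}S_s,\qquad \mu=\sum_{i\in I_B\setminus J}\eta_iq_i .
$$
Positive constants $c,C$ do not depend on $t$.

### Step 1: The iterates are trapped

Regularity gives
$$
v^\top\nabla^2F(\bar z)v\ge c\|v\|^2-C\sum_{i\in J}d_i(v)^2\qquad(v\in Z). \tag{4}
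$$
By Taylor expansion, there is $\varrho>0$ such that every feasible $z$ with $\|h\|\le\varrho$ satisfies
$$
F(z)-F(\bar z)\ \asymp\ \langle\nabla F(z),h\rangle\ \asymp\ \sum_{i\in J}d_i+\|h\|^2. \tag{5}
$$
Shrink $\varrho$ so that on the whole ball $|F-F(\bar z)|\le0.1$ and $d_i\ge c$ for $i\in I_B\setminus J$. For a small $E_0\le0.1$, define
$$
U=\{\theta:\|h\|<\varrho,\ E<E_0\}.
$$
Strictly feasible $z$ near $\bar z$, with large $\beta_B$, give points of $U$ with arbitrarily small $E$. The last sentence of the theorem holds by the definition of $U$.

On the closure of $U$ we have $L_B\le0.2<\ell(1)$, so $\eta_i>1$ on $I_B$. Each $s\in B$ has a comparison outside $J$. Therefore $\beta_s>0$, the point $z$ is feasible, and $S_s\asymp\beta_s$. By (5), $E\ge c\|h\|^2+L_B$. For small $E_0$, every boundary point of $U$ thus has $E=E_0$.

By Lemma 1(i), the inner iterates cannot leave $U$. They are bounded, because $-Q$ is coercive in the margins and $\beta_s\asymp S_s$. Their limit points have $E<E_0$ and so lie in $U$. Hence the run is well defined and stays in $U$.

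### Step 2: The squared steps are summable

Let $k=z^+-z$ and $\xi=\varepsilon+\|k\|$. In this step, $o(1)$ refers to the limit $E\to0$, uniformly on $U$.

We have $\|k\|=o(1)$ and $\sum_{i\in I_B}q_i^2/\kappa_i=o(1)$. Since $\delta\ge0$,
$$
\tfrac12\varepsilon^2\le\langle q,\Delta\rangle\le C\|k\|+o(\varepsilon),
$$
so $\xi=o(1)$. For $i\in I_B$ we have $|\Delta_i|\le\varepsilon\sqrt{5\eta_i}$, and hence $\eta_i^+/\eta_i=1+O(\xi)$. Applying this to a comparison outside $J$ gives $\beta_s^+/\beta_s=1+O(\xi)$ for $s\in B$. Applying it to $i\in J$ then gives $d_i^+/d_i=1+O(\xi)$, so $d_i(k)=o(\xi)$.

Write $\Delta\beta_s=\beta_s^+-\beta_s$. Then
$$
\Delta_i=\big[\Delta\beta_{s_i}d_i^++\beta_{s_i}^+d_i(k)\big]-\Delta\beta_{s_i}d_i(k),
$$
and the bracketed vector lies in $\mathcal T(\theta^+)$. By Lemma 1(ii),
$$
\delta=\tfrac12\varepsilon^2+\langle g,\Delta\rangle=\sum_i\Big[\tfrac12\kappa_i\Delta_i^2-g_i\,\Delta\beta_{s_i}d_i(k)\Big]. \tag{6}
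$$

For crowd comparisons, $g_i=q_i(\bar z)+o(1)$ and $\kappa\ge\ell''$. Their terms in (6) therefore sum to at least $\frac12k^\top\nabla^2F(\bar z)k-o(\|k\|^2)$. By (4), this is at least $c\|k\|^2-o(\xi^2)$.

For $s\in B$, the relation $\sum_{i\in I_s}g_id_i^+=0$ gives
$$
\sum_{i\in I_s}g_i\,\Delta\beta_s\,d_i(k)=\frac{\Delta\beta_s}{\beta_s}\sum_{i\in I_s}g_i\Delta_i=O(\xi)\,o(\varepsilon).
$$
Finally, $\xi^2\le C(\|k\|^2+\sum_{i\in I_B}\kappa_i\Delta_i^2)$. Thus $\delta\ge c\xi^2$ if $E_0$ is small enough, and
$$
\sum_{t\ge T}\xi_t^2\le CE^{(T)}. \tag{7}
$$

### Step 3: Convergence

For $i\in I_B$ we have $g_i=q_i+O(\xi/\sqrt{\eta_i})$, and for $i\in I_B\setminus J$ we have $\eta_i\asymp\beta_{s_i}$. Apply Lemma 1(ii) to the derivative of $\eta$ along $v\in Z$, with $\beta_B$ fixed. This gives
$$
\langle\nabla F(z),v\rangle=\sum_{i\in J}\beta_{s_i}^+g_i\,d_i(v)+O\big((\mu+\xi\sqrt S)\|v\|\big). \tag{8}
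$$

The relation $\sum_{i\in I_s}g_i\eta_i^+=0$ and Cauchy–Schwarz give $\nu_s\le C\xi\sqrt S$ for $s\in B$. Also $L_s\le2\nu_s$, since $\eta_i>1$. Taking $v=h$ in (8) and using (5) gives $F(z)-F(\bar z)\le C\xi\sqrt S$. Hence
$$
E^2\le CS\xi^2\le Ct\,\xi_t^2 .
$$
By (7), $\liminf t\xi_t^2=0$. Since $E$ is nonincreasing, $E\to0$. It follows that $z\to\bar z$, that $\eta_i\to\infty$ on $I_B$, and that $\mu\to0$. From now on, $o(1)$ refers to $t\to\infty$.

### Step 4: Workers with $\Lambda_s=0$

Let $V_s=D_s/\underline d_s$. The errors in Lemma 1(iii) are summable by (7), and $L_s\to0$. Adding the tail sum of these errors to $G_s$ gives a sequence
$$
u_t=S_s^{(t)}/V_s+o(1)\qquad\text{with}\qquad u_{t+1}-u_t=2\nu_s^{(t)}/V_s. \tag{9}
$$
The smallest margin of worker $s$ is $(1+o(1))u_t$, so $\nu_s=e^{-(1+o(1))u_t}$. The increments of $e^{au_t}$ therefore tend to $\infty$ for $a>1$ and to $0$ for $0<a<1$. Hence $u_t\sim\log t$. This proves $\beta_s\sim(\log t)/\underline d_s$, and also $\sum_{t\le T}\nu_s^{(t)}=O(\log T)$.

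### Step 5: Workers with $\Lambda_s>0$

For $i\in I_s\cap J$, take $v=v^i$ in (8) to get
$$
q_i=\frac{\lambda_i+o(1)+O(\xi\sqrt S)}{\beta_s}+O\Big(\frac{\xi}{\sqrt{\eta_i}}\Big). \tag{10}
$$
Put $R_t=\xi\sqrt{\log S}+\xi^2S$. We claim that for every small $\gamma>0$ and all large $t$,
$$
\Big|\eta_iq_i-\lambda_i\frac{\log\beta_s}{\beta_s}\Big|\le\gamma\frac{\log\beta_s}{\beta_s}+C_\gamma R_t. \tag{11}
$$
The left side is bounded, so we may assume that $\xi\sqrt S$ is below a small constant depending on $\gamma$. Then (10) reads $|q_i-\lambda'/\beta_s|\le C\xi/\sqrt{\eta_i}$, with $|\lambda'-\lambda_i|\le\gamma/2$. There are three cases. In the last two, we use that $x\sigma(-x)$ is decreasing for large $x$.

- If $\lambda'/2\le\beta_sq_i\le2\lambda'$, then $\eta_i=\log\beta_s+O(1)$. Multiplying by $\eta_i$ gives (11).
- If $\beta_sq_i>2\lambda'$, then $\eta_i\le\log\beta_s+O(1)$ and $q_i\le C\xi/\sqrt{\eta_i}$. Hence $c(\log\beta_s)/\beta_s\le\eta_iq_i\le CR_t$.
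- If $\beta_sq_i<\lambda'/2$, then $\eta_i\ge\log\beta_s-O(1)$ and $1/\beta_s\le C\xi/\sqrt{\eta_i}$. Hence $c\,\eta_iq_i\le(\log\beta_s)/\beta_s\le CR_t$.

This proves (11).

Comparisons outside $J$ contribute $O(e^{-c\beta_s})$ to $\nu_s$, and $G_s\sim D_s\beta_s$. Let $a_s=2\Lambda_sD_s$. By Lemma 1(iii), for every small $\gamma>0$ and all large $t$,
$$
\Big|G_s^+-G_s-a_s\frac{\log G_s}{G_s}\Big|\le\gamma\frac{\log G_s}{G_s}+C_\gamma R_t .
$$
For $a>0$, the map $x\mapsto x+a(\log x)/x$ is increasing and 1-Lipschitz for large $x$. Along its orbits, the increments of $x^2/\log x$ tend to $2a$, so the orbits are asymptotic to $\sqrt{at\log t}$. Comparison with the orbits for $a=a_s\pm\gamma$ gives, for large $T$,
$$
\sqrt{(a_s-2\gamma)T\log T}-C_\gamma\sum_{t<T}R_t\ \le\ G_s^{(T)}\ \le\ \sqrt{(a_s+2\gamma)T\log T}+C_\gamma\sum_{t<T}R_t. \tag{12}
$$

Let $S_T^*=\max_{t\le T}S^{(t)}$, which tends to infinity and is $O(T)$. By (7), $\sum_{t<T}\xi_t=o(\sqrt T)$ and $\sum_{t<T}\xi_t^2S^{(t)}=o(S_T^*)$. Thus
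$$
\sum_{t<T}R_t=o\big(\sqrt{T\log T}+S_T^*\big).
$$
Summing the upper bounds in (12) and using Step 4 gives $S^{(T)}\le C\sqrt{T\log T}+o(S_T^*)$. Applying this at the times when $S^{(T)}=S_T^*$ shows that $S_T^*=O(\sqrt{T\log T})$. The error terms in (12) are therefore negligible. Letting $\gamma\to0$ gives $G_s^{(T)}\sim\sqrt{a_sT\log T}$, which is the claimed rate for $\beta_s$.

### Step 6: The loss

The sequence $E^{(t)}$ is monotone, and both claimed rates change by a factor $1+o(1)$ when $t$ does. It therefore suffices to prove them along a set of times of density one.

Write $h=h_0+\sum_{i\in J}d_iv^i$ with $h_0\in Z_0$. Taking $v=h_0$ in (8) and using positive definiteness on $Z_0$ gives $\|h\|\le C(\sum_{i\in J}d_i+\mu+\xi\sqrt S)$. Hence
$$
E=(1+o(1))\sum_{i\in J}\lambda_id_i+L_B+O(\mu^2+S\xi^2). \tag{13}
$$
Steps 4 and 5 give $\sum_{t\le T}\mu_t=O(\log T)$.

*Case $J\ne\emptyset$.* By (7) and Kronecker's lemma, $t\xi_t^2\to0$ in Cesàro mean. So on a set of density one, $t\xi_t^2\to0$ and $\mu_t\le t^{-1/2}$. On this set, (10) becomes
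$$
\beta_sq_i=\lambda_i+o(1)+o\big(\sqrt{(\log t)/\eta_i}\big).
$$
This first gives $\beta_sq_i\le C\sqrt{\log t}$, so $\eta_i\ge c\log t$. Substituting back gives $\beta_sq_i\to\lambda_i$. Therefore $d_i\sim(\log t)/(2\beta_s)$ for $i\in I_s\cap J$, and $L_B=O(t^{-1/2})$. Also $S\xi^2=o(\sqrt{(\log t)/t})$. By (13),
$$
E\sim\sum_{s:\Lambda_s>0}\frac{\Lambda_s\log t}{2\beta_s}\sim\sqrt{\frac{\log t}{8t}}\sum_{s\in B}\sqrt{\Lambda_sD_s}.
$$

*Case $J=\emptyset$.* Here $S=O(\log t)$, so (13) gives $\sum_{t\le T}E^{(t)}=O(\log T)$. By monotonicity, $E^{(T)}=O((\log T)/T)$. Hence $S\|h\|\to0$, and $\eta_i=u_t\,d_i(\bar r)/\underline d_s+o(1)$ for $i\in I_s$.

Let $n_s$ be the number of comparisons attaining $\underline d_s$. Then $L_s\sim n_se^{-u_t}$ and $\nu_s\sim n_su_te^{-u_t}$. By (9), the increments of $e^{u_t}/u_t$ tend to $2n_s/V_s$. Thus $L_s\sim V_s/(2t\log t)$ and $\mu=O(1/t)$. By (7), $\xi_t^2\le t^{-3/2}$ on a set of density one. On this set, (13) gives $E\sim L_B$. This completes the proof of Theorem 1. ∎

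### Proof of Proposition 1

We return to normalized parameters. On $U$, the infimum of the penalized objective tends to $F(\bar z)$ as $\tau\to\infty$. On the boundary of $U$ the objective is at least $F(\bar z)+E_0$, and it is coercive in $\beta$. For large $\tau$ it therefore has a minimizer in $U$. At this minimizer, $E\to0$ and $\|\beta\|/\tau\to0$.

Stationarity in $\beta$ gives $\nu_s=\beta_s^2/\tau^2$ for every worker. Stationarity in $r$ makes $\nabla_rL$ parallel to $r$. Since $\langle\nabla_rL,r\rangle=-\sum_s\nu_s\to0$, we get $\nabla_rL\to0$. Testing against $\rho^i$ gives $\beta_{s_i}q_i\to\lambda_i$ for $i\in J$.

It follows that $\nu_s\sim\Lambda_s(\log\beta_s)/\beta_s$ if $\Lambda_s>0$. If $\Lambda_s=0$, then $\nu_s=e^{-(1+o(1))\beta_s\underline d_s}$. Equating each expression with $\beta_s^2/\tau^2$ gives the two rates. ∎

## Appendix C. Proof of Theorem 2

Here $S=\sum_i\eta_i$, $\nu=\sum_i\eta_iq_i$ and $m=\log(1/L)$. For $t\ge t_0$, every margin is at least a constant $c>0$.

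### Step 1: Crude bounds

Let $\alpha=\nu/\|\eta\|_\kappa^2=2\nu/(S-2\nu)$. Multiplying $\beta$ by $1+\alpha$ gains $\alpha\nu/2$ in $Q$. By Lemma 1,
$$
\delta\ge\alpha\nu/2\ge\nu^2/S,\qquad S^+-S=2\nu+4\delta. \tag{14}
$$
If $L$ stayed above a positive constant, so would $\nu$. Then $S\le Ct$ would force $\sum_t\delta_t=\infty$, which is impossible. Hence $L\to0$.

We have $\eta_i\ge m-L$, $L-O(L^2)\le\sum_iq_i\le L$, and $q_i/L\le e^{m-\eta_i}$. These imply
$$
m-O(mL)\le\nu/L\le m+N. \tag{15}
$$
Since $m^+-m\ge\delta/L$, for large $t$ we get $\log(m^+/m)\ge\nu/(2S)$. Also $\log(S^+/S)\le2\nu/S+4\delta/S$. Summing gives $S\le Cm^4$.

Below, $\tilde O$ hides fixed powers of $m$. From $\delta\ge0$ we get $\varepsilon^2\le4\sum_iq_i^2/\kappa_i\le CSL^2$. Thus $\|\Delta\|$, $\alpha$ and $m^+-m$ are all $\tilde O(L)$, and $L=\tilde O(\alpha)$.

### Step 2: A Lyapunov function

Let $f=\Delta-\alpha\eta$ be the part of the step beyond rescaling. From $\langle g,\eta^+\rangle=0$,
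$$
\langle\eta,f\rangle_\kappa=\langle q,\Delta\rangle-\varepsilon^2=\tilde O(L^2).
$$
Hence $\varepsilon^2=\alpha\nu+\|f\|_\kappa^2+\tilde O(L^3)$. Since $\ell''=O(L)$ along the step, (14) gives
$$
L-L^+=\delta+\tfrac12\varepsilon^2+\tilde O(L^3)\ge\alpha\nu+\tfrac12\|f\|_\kappa^2-\tilde O(L^3).
$$
By (15) and (14),
$$
m^+-m\ge\alpha m+\frac{\|f\|_\kappa^2}{2L}-\tilde O(L^2),\qquad \log\frac{S^+}{S}\le\alpha+\tilde O(L^2).
$$
Define $\Psi=\log(S/m)+1/m$. For large $t$,
$$
\Psi-\Psi^+\ge\frac{\alpha}{2m}+\frac{\|f\|_\kappa^2}{2mL}. \tag{16}
$$
Since $\Psi$ is bounded below, it decreases to a limit $\Psi_\infty$, and $S/m$ tends to some $V\in(0,\infty)$. Consequently $\eta_i\asymp m$, $\kappa_i\asymp1/m$, $\alpha\asymp L$ and $L-L^+\asymp mL^2$. The last relation gives $L\asymp1/(t\log t)$. In particular, $m\sim\log t$ and $\sum_tL^{(t)}=\infty$.

### Step 3: Step length and slope

Put $x=\eta/S$ and $b_t=\sqrt{L(\Psi-\Psi^+)}$. By (16), $b_t\ge c(L/\sqrt m+\|f\|/m)$. Since $\eta^+=(1+\alpha)\eta+f$, this gives $\|x^+-x\|\le Cb_t$.

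Let $\Pi_\theta$ be the Euclidean projection onto $\mathcal T(\theta)$, and define
$$
\zeta=\frac mS\mathbf 1-\frac qL,\qquad \chi(\theta)=\|\Pi_\theta\zeta\|+m^{-1/2}.
$$
By (15),
$$
g=q-\alpha(\tfrac12\mathbf 1-q)-(\kappa_if_i)_i=-L\zeta+O\big((L+\|f\|)/m\big).
$$
Also $\zeta^+-\zeta=\tilde O(L)$. Lemma 1(ii) now gives
$$
\chi(\theta^{(t+1)})\le Cb_t/L^{(t)}. \tag{17}
$$

### Step 4: The direction converges

We adapt an argument of Kurdyka (1998). The real exponential field is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998):

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,v_0)$ is $C^1$ and monotone on some smaller interval $(0,v_1)$.

For large constants $m_0,C_0$, let $\Theta=\{\theta:m\ge m_0,\ m/2\le\eta_i\le C_0m\text{ for all }i\}$. This set contains all late iterates, and $\Theta$, $\Psi$ and $\chi$ are definable. Put
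$$
\chi_*(v)=\inf\{\chi(\theta):\theta\in\Theta,\ \Psi(\theta)=\Psi_\infty+v\}.
$$
The set in braces is nonempty at the values $v_t=\Psi^{(t)}-\Psi_\infty$, which decrease strictly to $0$. It is therefore nonempty for all small $v>0$. Select from it a definable curve $\theta(v)$ with $\chi(\theta(v))\le\chi_*(v)+v$.

On $\Theta$, the gradient of $\Psi$ in the margins is $\zeta/m+O(m^{-2})$. By (15), $\langle\nabla\Psi,\eta\rangle=O(1/m)$. Along the curve, $x'\in\mathcal T(\theta)$, because $\eta$ and $\eta'$ both lie there. Differentiating in $v$ gives
$$
1=\frac{S'}{S}\langle\nabla\Psi,\eta\rangle+S\langle\nabla\Psi,x'\rangle\le C\chi(\theta(v))\big(|(S^{-1/2})'|+\|x'\|\big).
$$
The function $S^{-1/2}$ and the coordinates of $x$ are bounded and monotone near $0$. Hence $1/(\chi_*(v)+v)$ is integrable near $0$.

It follows that $\{v:\chi_*(v)\le v\}$ contains no interval $(0,v_1)$, so by definability it is disjoint from one. Thus $1/\chi_*$ is integrable near $0$. Being monotone there, it is bounded by a nonincreasing integrable function $\varphi$.

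We finish as in Attouch et al. (2013). By (17),
$$
\int_{v_{t+1}}^{v_t}\varphi\ \ge\ \frac{b_t^2}{L^{(t)}\chi(\theta^{(t)})}\ \ge\ \frac{c\,b_t^2}{b_{t-1}}.
$$
Therefore $b_t\le\frac12b_{t-1}+C\int_{v_{t+1}}^{v_t}\varphi$, and $\sum_tb_t<\infty$. So $x^{(t)}$ converges, and $\eta^{(t)}/\log t$ converges to a vector $\bar\eta\ge\mathbf 1$.

### Step 5: Optimality of the limit

By (17), $\sum_tL^{(t)}\chi(\theta^{(t+1)})<\infty$, while $\sum_tL^{(t)}=\infty$. Along a subsequence, therefore, $\chi\to0$ and $q/L$ converges to a probability vector $p$. Since $q_i/L\le e^{m-\eta_i}$, the vector $p$ is supported on $\{i:\bar\eta_i=1\}$.

Because $\Pi_\theta\zeta\to0$, the vector $\mathbf 1-Vp$ is orthogonal to every limit of vectors in $\mathcal T(\theta^{(t)})$ along this subsequence. Taking the restriction of $\eta/m$ to $I_s$ shows that $p$ has mass on $I_s$. Hence $\min_{i\in I_s}\bar\eta_i=1$.

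Now let the design be linked. If comparisons $i$ and $j$ concern the same pair, then $\beta_{s_i}/\beta_{s_j}=\pm\eta_i/\eta_j$, with a sign fixed by the data. Positive margins thus determine all competency ratios continuously. By connectivity they also determine $\beta_1r$, and hence the normalized $\theta$ up to a global sign. That sign cannot change, since the margins stay positive on the path in Lemma 1(i).

Within each inner loop the margins are bounded above and away from zero, so the run is well defined. Convergence of $\eta/\log t$ gives $(\beta/\log t,r)\to(\bar\beta,\bar r)$. Rescaling $\beta$ does not change $\mathcal T$, so every vector of $\mathcal T(\bar\beta,\bar r)$ is a limit of vectors in $\mathcal T(\theta^{(t)})$. Therefore $\mathbf 1-Vp\perp\mathcal T(\bar\beta,\bar r)$. Together with the support of $p$, this is the Karush–Kuhn–Tucker condition for (2), with multipliers $Vp$. ∎
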